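# A complete criterion for the linear-quadratic realization of maximal monotone mappings, recourse functions and Lagrangians

Claude

*Autonomous unpublished manuscript*

A maximal monotone mapping on $\mathbb R^n$ is called realizable if it results from a monotone linear variational inequality by elimination of auxiliary variables. Realizability is shown to be equivalent to a triangle inequality on the graph, to three conditions on the directions where monotonicity is not strict, and to a sum-of-squares identity. No boundedness or strong monotonicity is assumed. For subdifferentials the realization can be made symmetric. The criterion therefore determines all closed proper convex functions that are value functions of convex quadratic programs, and all continuous saddle functions on products of polyhedra that come from linear-quadratic Lagrangians by partial minimization. Two of the three conditions concern behavior at infinity. In particular, there is a finite convex function of two variables that is such a value function on every polytope, but not on the plane.

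*Key words:* Quadratic Programming, Recourse Functions, Maximal Monotone Mappings, Linear Variational Inequalities, Piecewise Linear Isometries.

## 1. Introduction

The second stage of a linear-quadratic recourse model assigns to each first-stage vector $x\in\mathbb R^n$ a cost

$$f(x)=\inf_y\{c_0+c\cdot z+\tfrac12 z\cdot Mz \mid z=(x,y)\in Y\},\tag{1.1}$$

where $Y$ is a convex polyhedron and $M$ is symmetric and positive semidefinite. We call a closed proper convex function of this form a *QP value function*. Rockafellar and Wets [15] based their finite generation method on the dual description of such costs, and on a duality theorem for quadratic convex-concave Lagrangians over products of polyhedra. They proposed to regard a problem as one of quadratic programming whenever auxiliary variables bring it into the usual form. Our purpose is to determine exactly how far this proposal reaches.

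The question is best posed for multifunctions. The infimum in (1.1) is attained when finite [7], so $T=\partial f$ is described by

$$v\in T(x)\iff (v,0)\in c+Mz+N_Y(z)\ \text{ for some } z=(x,y),\tag{1.2}$$

where $N_Y(z)$ is the normal cone. Formula (1.2) defines a monotone mapping for every positive semidefinite $M$, symmetric or not. In this generality it also covers saddle point problems and monotone linear complementarity problems. We say that a maximal monotone $T$ is *realizable* if it has a description (1.2).

A necessary condition is classical. A realizable $T$ is *polyhedral* in the sense of Robinson [13], meaning that its graph is a finite union of convex polyhedra. For $T=\partial f$ this holds exactly when $f$ is piecewise linear-quadratic [16, Proposition 12.30]. Such functions and mappings are studied in [18, 16, 10], and a calculus for the dual form of (1.1) is developed in [2].

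The converse results known to us give up the convex structure. Eaves and Lemke [6] convert piecewise linear systems into complementarity problems that need not be monotone. Hempel, Goulart and Lygeros [8] obtain any continuous piecewise affine map as a linear image of the solution of a parametric linear program, but the output is then not the variable dual to the parameter. Cui, Chang, Hong and Pang [4] represent piecewise linear-quadratic functions by formulas that are not convex programs.

We prove that a maximal monotone $T$ is realizable if and only if its graph is a union of finitely many convex polyhedra such that

$$\sqrt{(x_N-x_0)\cdot(v_N-v_0)}\ \le\ \sum_{j=1}^N\sqrt{(x_j-x_{j-1})\cdot(v_j-v_{j-1})}\tag{1.3}$$

for every sequence of points $(x_j,v_j)$ of the graph whose two ends lie in the same polyhedron. This condition does for realizability what cyclic monotonicity [14, Section 24] does for the property of being a subdifferential. We also prove that if $\partial f$ is realizable, even with a nonsymmetric $M$, then $f$ is a QP value function.

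Condition (1.3) can fail for a polyhedral $T$ in three ways, two of which cannot be detected on any bounded domain. An instance is the convex function

$$f(x,y)=\tfrac12(x^2+y^2)+(y-1)_+|x-1|+y_-|x|,\tag{1.4}$$

where $s_\pm=\max\{\pm s,0\}$. Its restriction to each polytope is a QP value function, and so is its quadratic part at infinity, $\frac12(|x|+|y|)^2$. The function itself is not.

The criteria are stated in Section 2, where their necessity is proved. Sufficiency occupies Sections 3 to 5. It uses a theorem of Zalgaller [19] and Krat [9] on piecewise linear isometries, and a theorem of Eaves [5] on indefinite quadratic programs. Section 6 shows that strictly monotone polyhedral mappings meet no obstruction, and it separates the three obstructions by examples. We obtain no upper bound on the size of a realization. The examples show that there can be none in terms of the dimension and the number of pieces alone.

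## 2. Criteria for realizability

Throughout, *polyhedron* and *cone* mean convex polyhedron and convex polyhedral cone. A map is *piecewise affine* if its domain is a finite union of polyhedra on each of which it is affine. It is *piecewise linear* if its domain is a finite union of cones on each of which it is linear. For $a=(x,v)$ and $a'=(x',v')$ put

$$q(a)=x\cdot v,\qquad \langle a,a'\rangle=\tfrac12(x\cdot v'+x'\cdot v).$$

Let $G$ be the graph of a maximal monotone $T$, so that $q(a-a')\ge0$ on $G\times G$. A subset of $G$ is *taut* if (1.3) holds for all sequences in $G$ with both ends in that subset. Let $G^\infty$ be the set of vectors $d$ such that $a+\mathbb R_+d\subset G$ for some $a$.

Two points $a,a'$ are *linked* if $q(a-a')=0$. A *chain* in a set is a finite sequence of its points in which neighbors are linked. The set has *bounded chains* if there is a number $N$ such that any two points joined by a chain are joined by one with at most $N$ links.

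A *step* is a triple $(a,d,d')$ in which $d,d'$ are linked and $a+\mathbb R_+d+\mathbb R_+d'\subset G$. Its *drift* is $\langle a,d'-d\rangle$. The three conditions are as follows.

- **(C1)** $G$ has bounded chains.
- **(C2)** $G^\infty$ has bounded chains.
- **(C3)** For all steps $(a_j,d_{j-1},d_j)$, $j=1,\dots,N$, with $d_N=d_0$, the drifts add up to zero.

**Theorem 1.** *For a maximal monotone mapping $T$ on $\mathbb R^n$ with graph $G$, the following are equivalent.*

(a) *$T$ is realizable.*

(b) *$G$ is a union of finitely many taut polyhedra.*

(c) *$T$ is polyhedral and satisfies* (C1), (C2) *and* (C3).

(d) *There is a piecewise affine map $w$ from $G$ to a Euclidean space such that $q-|w|^2$ is piecewise affine on $G$.*

*If the set $Y$ in* (1.2) *is defined by $m$ inequalities and any number of equations, then $2^m$ polyhedra suffice in* (b).

**Theorem 2.** *For a closed proper convex function $f$ on $\mathbb R^n$, the following are equivalent.*

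(a) *$f$ is a QP value function.*

(b) *$\partial f$ is realizable.*

(c) *$f=\frac12|w|^2+\ell$ on $\operatorname{dom}f$, with $w$ and $\ell$ piecewise affine on $\operatorname{dom}f$.*

The proofs will be completed in Section 5. When $G$ is written as a finite union of nonempty polyhedra $G_i$, we call these *cells*. We let $\hat G_i$ be the closed cone generated by $G_i\times\{1\}$, and we put $\hat G=\bigcup\hat G_i$. Points of $\hat G$ are written $\alpha=(a,t)$, and $a\in G$ is identified with $(a,1)$.

**Proposition 1.** *Suppose $T$ is polyhedral.*

(i) *$G^\infty$ is the union of the recession cones of the cells, and it is a maximal monotone graph.*

(ii) *The segment between two linked points of $G$ lies in $G$. The same holds for $G^\infty$.*

(iii) *A map on $G$ that is affine on each cell extends to a map on $\hat G$ that is linear on each $\hat G_i$.*

**Proof.** By Minty's theorem [12], a monotone graph is maximal if and only if $(x,v)\mapsto x+v$ maps it onto $\mathbb R^n$. This map is always one-to-one on a monotone graph.

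A half-line in $G$ eventually stays in one cell, which gives the first part of (i). Monotonicity passes to $G^\infty$ by a limit. The images of the cells under Minty's map cover $\mathbb R^n$. Hence so do their recession cones, which are the images of the recession cones of the cells. This proves maximality.

For linked $a,a'$ and any $\bar a$ we have

$$q((1-\theta)a+\theta a'-\bar a)=(1-\theta)q(a-\bar a)+\theta q(a'-\bar a),$$

so (ii) follows from maximality.

A map $h$ as in (iii) is a piecewise affine function of $x+v\in\mathbb R^n$, and so it is Lipschitz continuous. It extends linearly to each $\hat G_i$. If $d$ is a recession direction of both $G_i$ and $G_j$, then $h(a_i+rd)-h(a_j+rd)$ is bounded in $r\ge0$ for fixed $a_i\in G_i$, $a_j\in G_j$. The two extensions therefore agree at $(d,0)$. □

**Proof of (a) ⇒ (b) in Theorem 1.** Write $\frac12(M+M^*)=R^*R$. If $z,z'$ correspond to $a,a'$ in (1.2), with normal vectors $\nu,\nu'$, then

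$$q(a-a')=|Rz-Rz'|^2+(z-z')\cdot(\nu-\nu')\ge|Rz-Rz'|^2.\tag{2.1}$$

For a set $I$ of the inequality constraints, consider the solutions of (1.2) in which those constraints are active and the other inequalities have multiplier zero. The corresponding points $a$ form a polyhedron $G_I$, and these polyhedra cover $G$. Equality holds in (2.1) for two solutions belonging to the same $I$. The triangle inequality for the points $Rz$ now shows that $G_I$ is taut. □

**Proof of (b) ⇒ (c).** Let the cells be taut. If a chain in $G$ has both ends in one cell, then (1.3) shows that the ends are linked. A chain with the fewest possible links therefore has at most two points in each cell. This proves (C1).

Let $d_0,\dots,d_N$ be a chain in $G^\infty$ with both ends in the recession cone of $G_i$. Choose $a_j$ with $a_j+\mathbb R_+d_j\subset G$ and $a_0=a_N\in G_i$. Applying (1.3) to the points $a_j+rd_j$ gives $r\sqrt{q(d_N-d_0)}=O(\sqrt r)$ as $r\to\infty$. The ends are again linked, and (C2) follows as before.

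Now take steps as in (C3). The form $q$ is positive semidefinite on the span of $d_{j-1},d_j$ and vanishes at their difference. Hence $q(d_j)$ has a value $\rho^2$, with $\rho\ge0$, that does not depend on $j$. Put $a_{N+1}=a_1$ and $e_j=a_{j+1}-a_j$. The total drift equals $-\sum_j\langle e_j,d_j\rangle$.

Monotonicity gives $q(e_j+sd_j)\ge0$ for all real $s$. If $\rho=0$, it follows that every $\langle e_j,d_j\rangle$ vanishes. If $\rho>0$, choose $r\ge0$ so that $a_1+[r,\infty)d_0$ lies in one cell, and for $s>0$ apply (1.3) to

$$a_1+rd_0,\quad a_1+rd_1,\quad a_2+(r+s)d_1,\quad a_2+(r+s)d_2,\quad\dots,\quad a_1+(r+Ns)d_0 .$$

As $s\to\infty$ we obtain

$$Ns\rho\le\sum_j\sqrt{q(e_j+sd_j)}=Ns\rho+\rho^{-1}\sum_j\langle e_j,d_j\rangle+o(1).$$

Thus the total drift is at most zero. Reversing the steps gives the opposite inequality. □

## 3. Reduction to a sum of squares

We use the following theorem, proved by Zalgaller [19] in low dimensions and by Krat [9] in general. A stronger form due to Akopyan [1] is stated in [11, Theorem 2.6].

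> *Let each simplex of a finite $k$-dimensional simplicial complex carry the metric of a Euclidean simplex, consistently on common faces. Then some continuous map from the complex to $\mathbb R^k$ is affine and distance-preserving on every simplex of a finite subdivision.*

**Proposition 2.** *Let $Q$ be a function on a finite union of cones. Suppose that on each cone it agrees with a quadratic form that is positive definite on the span of that cone. Then $Q=|W|^2$ for a piecewise linear map $W$, which is nonexpansive on each cone for the corresponding Euclidean norm.*

**Proof.** Any two of the forms agree on the span of the intersection of their cones. Intersect the cones with a cube centered at $0$, and triangulate so that each truncated cone is a union of simplices. Apply the quoted theorem and normalize the map $W$ by $W(0)=0$. Near $0$ only simplices containing $0$ occur, and on these $W$ is linear with $|W|^2=Q$. Extend it from there by positive homogeneity. A segment in one of the cones splits into finitely many parts on which $W$ preserves length, so $W$ is nonexpansive on that cone. □

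On a cell, the form $q(a-a')$ is only semidefinite. To apply Proposition 2 we must first collapse its null directions, and the next result organizes the resulting identifications.

**Proposition 3.** *Let $A$ be the disjoint union of finitely many cones $A_i$. Let $\Phi$ be a finite set of linear bijections between subcones of the $A_i$, closed under inversion and containing the identity map of each $A_i$. Suppose that the union of their graphs is an equivalence relation.*

*Then there are a subdivision of $A$ into simplicial cones and a map $\pi:A\to\mathbb R^V$, with $V$ finite, having these properties:*

- *$\pi$ is constant on equivalence classes;*
- *$\pi$ maps each cone $\sigma$ of the subdivision linearly and bijectively onto a coordinate cone $\mathbb R^J_+$, $J\subset V$;*
- *if $\pi\sigma=\pi\sigma'$, then some $\phi\in\Phi$ maps $\sigma$ onto $\sigma'$.*

**Proof.** Let $A'\subset A$ be a finite union of cones that is also a union of equivalence classes, and let $\mathcal F$ be a finite family of cones. In each ambient space choose a finite arrangement of hyperplanes through $0$ that includes the coordinate hyperplanes. Choose it so that the following sets are unions of its relatively open faces: $A'$, the members of $\mathcal F$, the domains of the maps in $\Phi$, and the cones $\{y\mid\psi\phi y=\chi y\}$ for $\phi,\psi,\chi\in\Phi$.

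Define the *type* of $y\in A'$ as the list of the faces containing $\phi y$, indexed by the maps $\phi$ defined at $y$. The points of one type form a *part*, which is the relative interior of a pointed cone. Parts of the highest dimension are open in $A'$, since they are open in faces of that dimension.

Each $\phi$ maps the parts in its domain onto parts. Indeed, let $y,y'$ have the same type, and let $\psi$ be defined at $\phi y$. By transitivity, $\psi\phi y=\chi y$ for some $\chi\in\Phi$. Since $y$ and $y'$ share a face, also $\psi\phi y'=\chi y'$. The points $\chi y$ and $\chi y'$ share a face as well. Hence $\phi y$ and $\phi y'$ have the same type. The same argument applies to $\phi^{-1}$.

Start with $A'=A$ and keep the parts of highest dimension. Repeat the construction on what remains, taking for $\mathcal F$ the closures of all parts kept so far. This ends with a finite partition of $A$ that is respected by $\Phi$, and in which the relative boundary of each part is a union of parts of lower dimension.

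We can choose a point $p_C$ in each nonzero part $C$ so that $\phi p_C=p_{\phi C}$. To do this, fix one point $y$ for each class of equivalent parts, and let $p_C$ be the sum of the finitely many points of $C$ equivalent to $y$. Form the barycentric subdivision with generators $p_C$, and label $p_C$ by $\dim C$. The generators of each resulting simplicial cone $s$ have distinct labels. A map $\phi$ defined at a relative interior point of $s$ is defined on all of $s$, and it maps $s$ onto another such cone, preserving generators and labels.

Subdivide barycentrically once more, using the sum $p_s$ of the generators of $s$ as its barycenter. Let $V$ be the set of equivalence classes of the points $p_s$. Let $\pi$ send $p_s$ to the basis vector of its class, and extend it linearly over each cone. Then $\pi\phi=\pi$ for all $\phi\in\Phi$.

A cone $\sigma$ of the second subdivision corresponds to a sequence $s_1\subsetneq\dots\subsetneq s_k$. These cones have different label sets, so the points $p_{s_j}$ are inequivalent and $\pi$ is one-to-one on $\sigma$. If $\pi\sigma=\pi\sigma'$, then $p_{s_j}$ and $p_{s'_j}$ are equivalent for every $j$. Some $\phi$ therefore maps $s_k$ onto $s_k'$. It sends $s_j$ to the face of $s_k'$ with the same labels, which is $s_j'$. □

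**Proof of (c) ⇒ (d) in Theorem 1.** In the span of $\hat G_i$, the subspace $t=0$ is the direction space of $G_i$, and $q$ is positive semidefinite there. Let $R_i$ be the quotient map of the span by the null space of this semidefinite form, and put $A_i=R_i\hat G_i$. The function $t$ passes to the quotient. So does the form $q$ on $\{t=0\}$, where it becomes positive definite.

For $\alpha,\alpha'\in\hat G_i$ we have $R_i\alpha=R_i\alpha'$ exactly when $t=t'$ and $q(a-a')=0$. Hence

$$\phi_{ij}:R_i\alpha\mapsto R_j\alpha\qquad(\alpha\in\hat G_i\cap\hat G_j)$$

is a linear bijection between cones. It preserves $t$, and it preserves $q$ on differences of points with equal $t$.

Suppose a composition of these maps takes $R_i\alpha$ to $R_j\alpha'$. After scaling, $t=t'\in\{0,1\}$, and $a,a'$ are joined by a chain in $G$ or in $G^\infty$. By (C1) and (C2) we may take the chain to have a bounded number of links. By Proposition 1(ii), each link splits into a bounded number of segments, each lying in one $\hat G_l$, and $R_l$ is constant on such a segment. So a composition of bounded length already takes $R_i\alpha$ to $R_j\alpha'$. The compositions up to that length form a set $\Phi$ to which Proposition 3 applies.

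By (C3) there is a function $P$ on $G^\infty$ such that every step $(a,d,d')$ has drift $P(d')-P(d)$. It is obtained by summing drifts from a base point in each set of directions connected by steps. For $y=R_i(a,1)$ and $\delta=R_i(d,0)$ in $A_i$, define

$$\beta(y,\delta)=\langle a,d\rangle-P(d).$$

This does not depend on the representative $a\in G_i$, because null directions are orthogonal to $d$. It does not depend on the representative $d$, because two representatives form a step with $a$. Consequently $\beta$ is preserved by the maps $\phi_{ij}$, and

$$\beta(y,\delta)-\beta(y',\delta)=\langle y-y',\delta\rangle.\tag{3.1}$$

By Proposition 3, the quantities $t$, $q$ and $\beta$ can be transferred unambiguously to every coordinate cone $\mathbb R^J_+=\pi\sigma$. Scale the basis vectors $e_k$ so that $t(e_k)\in\{0,1\}$. Define a symmetric bilinear form on each such $\mathbb R^J$ by

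$$Q(e_k,e_l)=\begin{cases}\gamma-\frac12q(e_k-e_l)&\text{if } t(e_k)=t(e_l)=1,\\ \beta(e_k,e_l)&\text{if } t(e_k)=1,\ t(e_l)=0,\\ \langle e_k,e_l\rangle&\text{if } t(e_k)=t(e_l)=0.\end{cases}$$

These forms agree on common faces. By polarization and (3.1), they agree with $q$ on $\{t=0\}$. The parameter $\gamma$ contributes $\gamma t^2$, so they are all positive definite when $\gamma$ is large.

Take $W$ from Proposition 2 and set $w(a)=W(\pi R_i(a,1))$ for $a\in G_i$. This map is well defined and piecewise affine. On each polyhedron of a suitable finite cover of $G$ it is affine and satisfies $|w(a)-w(a')|^2=q(a-a')$. Hence $q-|w|^2$ is affine there. □

## 4. Folding technique

The map in (d) preserves $q$ within its cells, but nothing relates its values on different cells. A realization requires the global inequality (2.1). We shall achieve this by composing with a piecewise linear map that preserves norms and increases inner products.

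For a subspace $S$ of a Euclidean space, let $y_S$ be the orthogonal projection of $y$ on $S$. For $0\le\theta<1$ put

$$\mu_{S,\theta}(y,y')=y_S\cdot y'_S+\theta\,|y-y_S|\,|y'-y'_S|.$$

**Proposition 4.** *Let $K,K'$ be cones in a Euclidean space, and let $b$ be a bilinear form. Suppose that $b(y,y')\le1$ for all unit vectors $y\in K$, $y'\in K'$, with equality only if $y=y'$. Then there are $\theta\in[0,1)$ and a finite nonempty family $\mathcal S$ of subspaces such that*

$$b\le\max_{S\in\mathcal S}\mu_{S,\theta}\quad\text{on } K\times K'.$$

**Proof.** We use induction on the dimension. The assertion is trivial if either cone is $\{0\}$. Both sides are positively homogeneous in each argument, and the right side grows with $\theta$ and $\mathcal S$. By compactness it suffices to prove the inequality near each pair of unit vectors $(e,e')\in K\times K'$. If $b(e,e')<1$, take $S=\{0\}$ and $\theta$ close to $1$.

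Otherwise $e=e'$. Let $C$ be the cone generated by $\{u\perp e\mid e+u\in K\}$, and define $C'$ likewise. Points of $K$ near $e$ are positive multiples of $e+u$ with small $u\in C$, and $e+u\in K$ for all small $u\in C$. Write

$$b(e+u,e+u')=1-l(u)-l'(u')+b(u,u'),$$

with $l,l'$ linear. From $1-l(u)\le(1+|u|^2)^{1/2}$ for small $u\in C$ we get $l\ge0$ on $C$. Likewise $l'\ge0$ on $C'$.

Let $C_0,C_0'$ be the faces on which $l,l'$ vanish. For unit vectors $u\in C_0$, $u'\in C'_0$ and small $s>0$, the hypothesis applied to $e+su$ and $e+su'$ gives $1+s^2b(u,u')\le1+s^2$, with equality only if $u=u'$. The induction hypothesis in $e^\perp$ thus provides a function $\mu=\max_S\mu_{S,\theta}$ such that $h=b-\mu\le0$ on $C_0\times C_0'$.

The function $h$ is Lipschitz continuous in either argument, with a constant proportional to the norm of the other. Moreover $\operatorname{dist}(u,C_0)\le\text{const}\cdot l(u)$ on $C$, as one sees by deleting from $u$ the generators of $C$ on which $l>0$. The same holds on $C'$. Projecting on $C_0$ and $C_0'$, we find a constant $\kappa$ such that

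$$h(u,u')\le\kappa\,\big(l(u)|u'|+|u|\,l'(u')\big)\quad\text{on } C\times C'.$$

For small $u,u'$ the right side is at most $l(u)+l'(u')$. Therefore

$$b(e+u,e+u')\le1+\mu(u,u')=\max_S\mu_{S+\mathbb Re,\theta}(e+u,e+u').\qquad\square$$

**Proposition 5.** *Let $\Sigma$ be a finite union of cones $\Sigma_i$. Let $\Lambda:\Sigma\to\mathbb R^k$ be linear on each $\Sigma_i$, and let $b$ be bilinear on each $\Sigma_i\times\Sigma_j$. Suppose that*

$$2b(\alpha,\alpha')\le|\Lambda\alpha|^2+|\Lambda\alpha'|^2\quad\text{on }\Sigma\times\Sigma,$$

*with equality only if $\Lambda\alpha=\Lambda\alpha'$. Then there is a piecewise linear map $W$ on $\mathbb R^k$ such that $|W(y)|=|y|$ for all $y$ and*

$$W(\Lambda\alpha)\cdot W(\Lambda\alpha')\ge b(\alpha,\alpha')\quad\text{on }\Sigma\times\Sigma.$$

**Proof.** Fix finitely many generators of each $\Sigma_i$. Call a subcone of $\Sigma_i$ *basic* if it is spanned by generators whose images under $\Lambda$ are linearly independent. Maximizing $b(\cdot,\alpha')$ over the points of $\Sigma_i$ with a prescribed image is a linear program in the coefficients of the generators. It is bounded above, so it has a basic optimal solution. Thus $\alpha$, and then $\alpha'$, can be moved into basic cones without changing their images or decreasing $b$.

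On a pair of basic cones, $b$ is a bilinear form in the images, and Proposition 4 applies to it. There are finitely many such pairs. Hence one $\theta$ and one finite family $\mathcal S$ give

$$b(\alpha,\alpha')\le\max_{S\in\mathcal S}\mu_{S,\theta}(\Lambda\alpha,\Lambda\alpha')\quad\text{on }\Sigma\times\Sigma.$$

It remains to arrange that $W(y)\cdot W(y')\ge\mu_{S,\theta}(y,y')$ for every $S\in\mathcal S$.

Choose $\varepsilon\in(0,\pi/8]$ with $\cos4\varepsilon\ge\theta$. For each $S\in\mathcal S$ other than $\mathbb R^k$, adjoin a new basis vector $g_S$ to the space. Also choose finitely many unit vectors $e\in S^\perp\subset\mathbb R^k$, so that every unit vector of $S^\perp$ is within angle $\varepsilon$ of one of them. For each such $e$ form the wedge

$$S+\mathbb R_+e+\mathbb R_+g_S.$$

Give it the inner product that extends the usual one on $S+\mathbb Re$ and makes $g_S$ a unit vector orthogonal to $S$, at angle $\varepsilon$ from $e$.

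Two distinct wedges for the same $S$ meet in $S+\mathbb R_+g_S$, and all other overlaps lie in $\mathbb R^k$. The squared norms therefore agree on overlaps. Proposition 2, applied to $\mathbb R^k$ together with all the wedges, gives a norm-preserving map $W$ that is nonexpansive on each of them. This already gives the required inequality for $S=\mathbb R^k$.

For any other $S$, write $y=y_S+ru$ and $y'=y'_S+r'u'$ with $r,r'\ge0$ and unit vectors $u,u'\in S^\perp$. Take chosen vectors $e,e'$ within angle $\varepsilon$ of $u,u'$. Consider the four wedges about $S$ spanned by the pairs $(u,e)$, $(e,g_S)$, $(g_S,e')$ and $(e',u')$. Laid side by side in $S\times\mathbb R^2$, they form a convex wedge of angle $\vartheta\le4\varepsilon$. The map induced on it by $W$ is nonexpansive on each of the four parts, and hence on the whole. Therefore

$$|W(y)-W(y')|^2\le|y_S-y'_S|^2+r^2+r'^2-2rr'\cos\vartheta .$$

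Since $W$ preserves norms and $\cos\vartheta\ge\theta$, the required inequality follows. □

## 5. Finite generation of realizations

Assume (d) of Theorem 1, and choose cells on which $w$ and $q-|w|^2$ are affine. Then $|w(a)-w(a')|^2=q(a-a')$ within each cell. We treat two cases together: (I) a general $T$, and (II) $T=\partial f$ with $f$ closed, proper and convex. Define the following functions on $G$ and $G\times G$.

| | $E(a,a')$ | $b_0(a,a')$ | $\ell_1(a)$ | $\ell_2(a)$ |
|---|---|---|---|---|
| (I) | $q(a-a')$ | $\langle a,a'\rangle$ | $\frac12q(a)-\frac12\lvert w(a)\rvert^2$ | $\ell_1(a)$ |
| (II) | $2[f^*(v)+f(x')-v\cdot x']$ | $v\cdot x'$ | $f^*(v)-\frac12\lvert w(a)\rvert^2$ | $f(x)-\frac12\lvert w(a)\rvert^2$ |

In both cases $E(a,a')=q(a-a')$ within a cell. In case (II) this follows by integrating the subgradient along the segment from $a$ to $a'$. Writing $w,w'$ for $w(\alpha),w(\alpha')$, we have for $t=t'=1$

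$$E=|w-w'|^2+2B,\qquad B(\alpha,\alpha')=t'\ell_1(\alpha)+t\ell_2(\alpha')+w\cdot w'-b_0(a,a').\tag{5.1}$$

Thus $B=0$ on $G_i\times G_i$. Fixing one argument shows that $\ell_1$ and $\ell_2$ are affine on the cells.

Extend $w,\ell_1,\ell_2$ to $\hat G$ by Proposition 1(iii), and extend $B$ and $E$ by (5.1). Then $B$ is bilinear on each $\hat G_i\times\hat G_j$ and vanishes on each $\hat G_i\times\hat G_i$. By homogeneity and continuity,

$$E(\alpha,\alpha')\ge0\quad\text{and}\quad E(\alpha,\alpha')+E(\alpha',\alpha)=2q(a-a')\qquad\text{when } t=t'.\tag{5.2}$$

To use Proposition 5 we also need to control $E$ when $t\ne t'$. This rests on the following first-order property.

**Proposition 6.** *Let $\alpha\in\hat G_i$ and $\alpha'\in\hat G_j$ satisfy $t=t'$ and $E(\alpha,\alpha')=0$. Then $w(\alpha)=w(\alpha')$, and*

$$B(\xi,\alpha')\ge0\ \text{ for all }\xi\in\hat G_i,\qquad B(\alpha,\xi')\ge0\ \text{ for all }\xi'\in\hat G_j.$$

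**Proof.** Suppose first that $a,a'$ are linked, as they must be in case (I). The segment $\alpha_\theta=(1-\theta)\alpha+\theta\alpha'$ lies in $\hat G$. Choose $0=\theta_0<\dots<\theta_N=1$ so that the $k$th subsegment lies in a cone $\hat G_{i_k}$, and put $i_0=i$. By (5.2), $E$ vanishes on all pairs of points of the segment. On each subsegment $B$ vanishes too, so $w$ is constant there. Hence $w$ is constant on the whole segment, and $B$ vanishes on all pairs of its points.

Choose any $\xi_k\in G_{i_k}\times\{1\}$ for $k=0,\dots,N$, and put

$$h_k(\theta)=B(\xi_{k-1},\alpha_\theta)-B(\xi_k,\alpha_\theta).$$

This function is affine on $[0,1]$, because the terms $\ell_2(\alpha_\theta)$ cancel and $w(\alpha_\theta)$ is constant. It vanishes at $\theta_{k-1}$, since $\alpha_{\theta_{k-1}}$ lies in both cones. For $s>0$, (5.1) and (5.2) give

$$0\le E(\alpha_{\theta_{k-1}}+s\xi_{k-1},\ \alpha_{\theta_k}+s\xi_k)=2sB(\xi_{k-1},\alpha_{\theta_k})+O(s^2)=2sh_k(\theta_k)+O(s^2).$$

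So $h_k(\theta_k)\ge0$, and therefore $h_k(1)\ge0$. Summation over $k$ yields $B(\xi_0,\alpha')\ge B(\xi_N,\alpha')=0$. This extends to all of $\hat G_i$ by homogeneity and continuity. The second inequality follows in the same way with the arguments of $B$ exchanged.

Now consider case (II) in general, scaled so that $t\in\{0,1\}$. Put $a''=(x',v)$. For every $\bar\alpha=(\bar a,t)\in\hat G$,

$$2q(a''-\bar a)=E(\alpha,\bar\alpha)+E(\bar\alpha,\alpha')-E(\alpha,\alpha')\ge0.$$

The identity is immediate for $t=1$, and it follows for $t=0$ by a limit. By maximality, $\alpha''=(a'',t)$ lies in $\hat G$. Since $a''$ is linked to both $a$ and $a'$, the first part of the proof applies to $(\alpha,\alpha'')$ and to $(\alpha'',\alpha')$. It only remains to check that

$$B(\xi,\alpha')=B(\xi,\alpha''),\qquad B(\alpha,\xi')=B(\alpha'',\xi').\tag{5.3}$$

Points of $G$ with the same $x$ are linked, so on $G$ the maps $w$ and $\ell_2$ depend on $x$ alone. They are piecewise affine on $\operatorname{dom}\partial f$. This set is closed and dense in $\operatorname{dom}f$, so it equals the convex set $\operatorname{dom}f$. Thus $\ell_2$ is Lipschitz continuous in $x$, and its extension to $\hat G$ depends only on $(x,t)$. In the same way, $\operatorname{dom}\partial f^*=\operatorname{dom}f^*$ and $\ell_1$ depends only on $(v,t)$. This proves (5.3). □

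**Proposition 7.** *In either case, the map $w$ in* (d) *can be chosen so that $B\ge0$ on $\hat G\times\hat G$.*

**Proof.** Eaves [5] showed that a quadratic function, convex or not, is bounded below on a polyhedron if it is bounded below on every half-line in the polyhedron. We apply this to $E$ on the subset of $\hat G_i\times\hat G_j$ where $t-t'=1$, and on the subset where $t-t'=-1$.

A half-line in such a set has the form $(\xi+s\alpha,\xi'+s\alpha')$, $s\ge0$, where $\alpha\in\hat G_i$ and $\alpha'\in\hat G_j$ have the same last coordinate. The coefficient of $s^2$ in $E$ is $E(\alpha,\alpha')\ge0$. If it vanishes, then by Proposition 6 the coefficient of $s$ is $2B(\xi,\alpha')+2B(\alpha,\xi')\ge0$.

Hence there is a $\gamma>0$ with $E>-\gamma$ on all these sets. Put $\Lambda\alpha=(w(\alpha),\sqrt\gamma\,t)$ and $b=\Lambda\alpha\cdot\Lambda\alpha'-B$. By homogeneity,

$$|\Lambda\alpha|^2+|\Lambda\alpha'|^2-2b=E+\gamma(t-t')^2\ge0 .$$

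Equality forces $t=t'$ and $E=0$, and then $\Lambda\alpha=\Lambda\alpha'$ by Proposition 6.

Take $W$ from Proposition 5 and put $\tilde w=W\circ\Lambda$. On $G$ we have $|\tilde w|^2=|w|^2+\gamma$, so $\tilde w$ again satisfies (d). Also $|\tilde w(a)-\tilde w(a')|^2\le E(a,a')$ on $G\times G$. The function $B$ associated with $\tilde w$ is therefore nonnegative on $G\times G$, and hence on $\hat G\times\hat G$. □

Fix such a $w$, with its cells. List the generators of all the cones $\hat G_i$ as $\alpha_k=(x_k,v_k,t_k)$, and write $w_k=w(\alpha_k)$. Put

$$\mathcal A=\Big\{(x,\lambda)\ \Big|\ x=\sum_k\lambda_kx_k,\ \sum_k\lambda_kt_k=1\Big\},\qquad Y=\{(x,\lambda)\in\mathcal A\mid\lambda\ge0\}.$$

**Proof of (d) ⇒ (a) in Theorem 1.** Use case (I). Let $H$ be the matrix with entries $B(\alpha_k,\alpha_l)\ge0$, and define $M_0(x,\lambda)=(\sum_k\lambda_kv_k,\ H\lambda)$. If $z=(x,\lambda)$ lies in the direction space of $\mathcal A$, then $\sum_k\lambda_kt_k=0$, and (5.1) gives

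$$z\cdot M_0z=\Big|\sum_k\lambda_kw_k\Big|^2\ge0.$$

Let $\Pi$ be the orthogonal projection on that direction space. Set $M=\Pi M_0\Pi$ and $c=(M_0-M)z_0$ for some $z_0\in\mathcal A$. Then $M$ is positive semidefinite. For $z\in\mathcal A$, the vectors $c+Mz$ and $M_0z$ differ by a normal to $\mathcal A$, so they can be interchanged in (1.2).

Given $(x,v)\in G_i$, write $(x,v,1)=\sum_k\lambda_k\alpha_k$ with $\lambda\ge0$ supported on the generators of $\hat G_i$. Then $H\lambda\ge0$ and $\lambda\cdot H\lambda=0$. Consequently

$$(v,0)-M_0(x,\lambda)=(0,-H\lambda)\in N_Y(x,\lambda).$$

The mapping defined by (1.2) thus extends $T$. It is monotone by (2.1), so it equals $T$ by maximality. This completes the proof of Theorem 1. □

**Proof of Theorem 2.** The implication (a) ⇒ (b) was noted at (1.2).

Assume (b), and use case (II). In the proof of Proposition 6 we saw that $w$ and $\ell_2$ are piecewise affine functions of $x\in\operatorname{dom}f$, which gives (c). To obtain (a), we show that

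$$f(x)=\inf_\lambda\Big\{\tfrac12\Big|\sum_k\lambda_kw_k\Big|^2+\sum_k\lambda_k\ell_2(\alpha_k)\ \Big|\ (x,\lambda)\in Y\Big\}.\tag{5.4}$$

For $x\in\operatorname{dom}f=\operatorname{dom}\partial f$, the choice of $\lambda$ in the preceding proof gives the value $f(x)$. Conversely, let $(x,\lambda)\in Y$ and $\bar a=(\bar x,\bar v)\in G$, and put $u=\sum_k\lambda_kw_k$. Then

$$0\le\sum_k\lambda_kB(\bar a,\alpha_k)=f^*(\bar v)-\bar v\cdot x+\sum_k\lambda_k\ell_2(\alpha_k)+\tfrac12|u|^2-\tfrac12|u-w(\bar a)|^2 .$$

The objective in (5.4) is therefore at least $\bar v\cdot x-f^*(\bar v)$ for every $\bar v\in\operatorname{dom}f^*$, and so it is at least $f(x)$.

Finally assume (c). Then $\partial f$ is polyhedral [16, Proposition 12.30]. Choose cells on which $w(x)$ and $\ell(x)$ are affine. Along a segment in a cell, the second derivative of $f$ equals both $q(a-a')$ and $|w(x)-w(x')|^2$. So (d) of Theorem 1 holds, and (b) follows. □

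We turn to Lagrangians. Let $L$ be a finite continuous convex-concave function on a product $U\times V$ of nonempty polyhedra. Let $T_L(x,y)$ consist of the pairs $(v,p)$ for which $(x,y)$ is a saddle point of $L(x,y)-v\cdot x+p\cdot y$ on $U\times V$.

**Corollary.** *The mapping $T_L$ satisfies the conditions of Theorem 1 if and only if*

$$L(x,y)=\min_u\{l(x,u,y)\mid(x,u)\in\tilde U\}\quad\text{on } U\times V,\tag{5.5}$$

*where $\tilde U$ is a polyhedron projecting onto $U$, and $l$ is a quadratic polynomial that is convex in $(x,u)$ and concave in $y$.*

**Proof.** Put $F(x,p)=\sup_{y\in V}\{L(x,y)+p\cdot y\}$ for $x\in U$, and $F=\infty$ otherwise. Then $F$ is closed, proper and convex, and $L(x,y)=\inf_p\{F(x,p)-p\cdot y\}$ on $U\times V$. Moreover $(v,p)\in T_L(x,y)$ if and only if $(v,y)\in\partial F(x,p)$ [14, Theorem 37.5]. Exchanging $p$ and $y$ preserves $q$. So $T_L$ is maximal monotone, and it satisfies (b) of Theorem 1 exactly when $\partial F$ does. In that event $F$ has the form (1.1), and substitution gives (5.5).

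Conversely, assume (5.5). Saddle points of $l-v\cdot x+p\cdot y$ on $\tilde U\times V$ project to saddle points of $L-v\cdot x+p\cdot y$. Every saddle point $(x,y)$ of the latter arises in this way. Indeed, with $x$ fixed, $y$ solves the dual of a linear-quadratic minimax problem in $(u,y)$. By [15, Theorem 1] the primal then has a solution $u$ with the same optimal value, and $(x,u,y)$ is the required saddle point. The saddle point conditions for $l$ have the form (1.2). □

## 6. Strict monotonicity and obstructions at infinity

We first identify situations in which the conditions at infinity hold automatically. Recall that $T$ is strictly monotone if linked points of $G$ always have the same $x$-component.

**Theorem 3.** *Let $T$ be maximal monotone and polyhedral. If $T$ or $T^{-1}$ is strictly monotone, then $T$ is realizable. If the domain or the range of $T$ is bounded, then $T$ is realizable if and only if* (C1) *holds.*

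**Proof.** The conditions in Theorem 1 are unchanged by inversion, so we may assume that $T$ is strictly monotone or has bounded domain. In both cases linked points of $G^\infty$ have the same $x$-component. This is obvious when the domain is bounded. In the strictly monotone case, a nontrivial part of the segment between two such points lies in the recession cone of one cell, and it can be translated into that cell.

Thus any chain in $G^\infty$ can be replaced by one link, and (C2) holds. For the same reason (C1) holds when $T$ is strictly monotone.

Take steps as in (C3), with $a_j=(x_j,v_j)$ and $d_j=(\xi,u_j)$. The set $D=\{u\mid(\xi,u)\in G^\infty\}$ is convex. Call $x$ *admissible* for $u$ if $(x,v)+\mathbb R_+(\xi,u)\subset G$ for some $v$. If $x,x'$ are admissible for $u,u'$, then monotonicity along the two half-lines gives $(x-x')\cdot(u-u')\ge0$.

Using one fixed point from each cell, we can select an admissible $g(u)$ for every $u\in D$ so that $g$ takes finitely many values. The theorem of Saks and Yu [17] (see also [3]) states that a monotone map with finitely many values on a convex set is a selection of subgradients of a convex function $h$ on that set. This $h$ is Lipschitz continuous.

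The vector $x_j$ is admissible along the whole segment $[u_{j-1},u_j]$. Hence $(g(u)-x_j)\cdot(u_j-u_{j-1})=0$ at its interior points. The drift of the $j$th step is therefore $\frac12[h(u_j)-h(u_{j-1})]$, and (C3) follows. □

In particular $T+\eta I$ is realizable for every polyhedral maximal monotone $T$ and every $\eta>0$. The strongly quadratic terms that were added in [15, Section 5] to speed up convergence thus also remove all three obstructions.

Without such terms each obstruction occurs, even for finite convex functions. For unit vectors $e,e'$, a real number $\sigma$ and $\tau\ge0$, consider

$$f(x,y)=\tfrac12|x|^2+\tfrac12y^2+(y-\tau)_+|e\cdot x-\sigma|+y_-|e'\cdot x|,\qquad y\in\mathbb R.\tag{6.1}$$

**Theorem 4.** *The function* (6.1) *is convex and piecewise linear-quadratic, and $T=\partial f$ behaves as follows.*

(i) *If $x\in\mathbb R^2$, $e=(1,0)$, $e'=(\frac35,\frac45)$ and $\sigma=\tau=0$, then* (C1) *fails.*

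(ii) *With the same data except that $\tau=1$,* (C1) *holds and* (C2) *fails.*

(iii) *If $x\in\mathbb R$ and $e=e'=\sigma=\tau=1$, as in* (1.4), *then* (C1) *and* (C2) *hold and* (C3) *fails.*

*None of the three functions is a QP value function. In* (ii) *and* (iii) *the restriction to every nonempty polytope is one. In* (iii), *for $R\ge1$, any representation* (1.1) *of the restriction to $[-R-1,R+1]^2$ needs at least $\log_2R$ inequalities.*

**Proof.** On the half-space $y\ge\tau$, the function $f$ differs by an affine function from $\frac12|u|^2$, where

$$u=\big(|e\cdot x-\sigma|+y-\tau,\ \ x-(e\cdot x)e\big).$$

So $f$ is convex there. A similar formula holds for $y\le0$, and on the slab $0\le y\le\tau$ we have $f=\frac12|(x,y)|^2$. The last two terms of (6.1) are nonnegative and vanish on the boundary planes of the slab. The slope of $f$ along a line therefore cannot drop where the line crosses those planes. Hence $f$ is convex.

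Call a segment *flat* if $f$ is affine on it. Linked points of $G$ lie over the ends of a flat segment. Conversely, a subgradient at the midpoint of a flat segment is a subgradient at both ends, so any two points of $G$ over the ends are joined by three links. Thus (C1) can be tested on paths made of flat segments. The same is true for restrictions of $f$ to polytopes.

A segment in $y\ge\tau$ is flat exactly when $u$ is constant on it. Each level set of $u$ in this half-space consists of two segments, possibly degenerate, with a common upper end. Their lower ends lie on the plane $y=\tau$ and are mirror images in $e\cdot x=\sigma$. Likewise the flat segments in $y\le0$ connect points of the plane $y=0$ with their mirror images in $e'\cdot x=0$.

In (i) the two reflections act on the same plane. Their product is a rotation of infinite order, since $(3+4i)/5$ is not an algebraic integer and hence not a root of unity. A nonzero point of that plane is therefore joined by flat paths to infinitely many points of the plane. Only finitely many of them can be reached with any given number of segments. So (C1) fails.

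When $\tau=1$, no nontrivial flat segment meets the interior of the slab. Every flat path then stays in one of the level sets just described, and it can be shortened to two segments. So (C1) holds for $f$ and for its restriction to any polytope. These restrictions are QP value functions by Theorems 2 and 3.

As $r\to\infty$, the functions $r^{-2}f(r\,\cdot)$ converge locally uniformly to the function $f_0$ obtained by setting $\sigma=\tau=0$. Hence $G^\infty$ is contained in the graph of $\partial f_0$, and it equals that graph by maximality. In (ii), condition (C2) therefore fails by (i). In (iii), $f_0=\frac12(|x|+|y|)^2$ is a QP value function, so (C2) holds.

It remains to examine (iii). For $0\le y\le1$ the point $a(x,y)=((x,y),(x,y))$ lies in $G$. For two such points, $\sqrt{q(a-a')}$ is the Euclidean distance between the underlying points of the slab. Let $-R\le x<x'\le R$, and put $s=x'-x$ and $\bar x=\frac12(x+x')$. Consider the sequence

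$$a(x,0),\quad a(-x,0),\quad a(1-\bar x,1),\quad a(1+\bar x,1),\quad a(x',0).$$

The first and third moves can be replaced by chains, which contribute nothing to (1.3). The other two moves contribute $\sqrt{4+(s-2)^2}$ in total. This is less than $s$ when $s>2$, and then no taut set contains both $a(x,0)$ and $a(x',0)$.

All the points used lie over the square $[-R-1,R+1]^2$. At least $R$ taut sets are therefore needed to cover the graph, both for $f$ and for its restriction to that square. The last assertion of Theorem 1 gives $2^m\ge R$. Since $R$ is arbitrary, $\partial f$ is not realizable, and so (C3) fails. □

## References

[1] A.V. Akopyan, "PL-analogue of Nash–Kuiper theorem" (in Russian), preprint (2007).

[2] A.Y. Aravkin, J.V. Burke and G. Pillonetto, "Sparse/robust estimation and Kalman smoothing with nonsmooth log-concave densities: Modeling, computation, and theory", *Journal of Machine Learning Research* 14 (2013) 2689–2728.

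[3] A. Archer and R. Kleinberg, "Truthful germs are contagious: A local-to-global characterization of truthfulness", *Games and Economic Behavior* 86 (2014) 340–366.

[4] Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang, "A study of piecewise linear-quadratic programs", *Journal of Optimization Theory and Applications* 186 (2020) 523–553.

[5] B.C. Eaves, "On quadratic programming", *Management Science* 17 (1971) 698–711.

[6] B.C. Eaves and C.E. Lemke, "Equivalence of LCP and PLS", *Mathematics of Operations Research* 6 (1981) 475–484.

[7] M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[8] A. Hempel, P.J. Goulart and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program", in: *European Control Conference* (Zürich, 2013) pp. 2657–2662.

[9] S. Krat, *Approximation problems in length geometry*, Ph.D. thesis (Pennsylvania State University, 2004).

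[10] X. Li, R.T. Rockafellar and D. Sun, "Maximal monotonicity of piecewise polyhedral mappings", arXiv:2607.07358 (2026).

[11] B. Minemyer, "Isometric embeddings of polyhedra into Euclidean space", *Journal of Topology and Analysis* 7 (2015) 677–692; numbering as in arXiv:1211.0586.

[12] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* 29 (1962) 341–346.

[13] S.M. Robinson, "Some continuity properties of polyhedral multifunctions", *Mathematical Programming Study* 14 (1981) 206–214.

[14] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[15] R.T. Rockafellar and R.J.-B. Wets, "A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming", *Mathematical Programming Study* 28 (1986) 63–93.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer-Verlag, Berlin, 1998).

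[17] M. Saks and L. Yu, "Weak monotonicity suffices for truthfulness on convex domains", in: *Proceedings of the 6th ACM Conference on Electronic Commerce* (2005) pp. 286–293.

[18] J. Sun, "On the structure of convex piecewise quadratic functions", *Journal of Optimization Theory and Applications* 72 (1992) 499–510.

[19] V.A. Zalgaller, "Isometric imbedding of polyhedra" (in Russian), *Doklady Akademii Nauk SSSR* 123 (1958) 599–601.
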